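# A short proof of corrected almost sure rates for recursive kernel estimators of a density and its mode under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Khadher and Slaoui stated almost sure rates for a recursive kernel density estimator on $\mathbb R^d$ and for its mode, with stepsizes of index $-\alpha$, bandwidths of index $-a$ and strong mixing coefficients $O(n^{-\nu})$, $\nu\ge3$. We show that both statements are false as printed, and we give a short proof of corrected ones. The rate for the density holds when $\nu>d$ and $(\nu+1)(\alpha-ad)>2$, with their regularity assumptions imposed on a neighbourhood of the compact set under study. The rate for the mode holds if, in addition, the peak is nondegenerate. For the density, the last inequality cannot be weakened anywhere in the range of exponents that they allow. The only fact about mixing that we use is the covariance inequality for bounded variables.

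*Key words and phrases.* Density estimation; Mode; Stochastic approximation; Strong mixing; Strong consistency.

## 1. Introduction

The mode of a density is commonly estimated by maximizing a kernel estimator. When the observations arrive one at a time, it is convenient to use an estimator that can be updated recursively.

Let $X_1,X_2,\dots$ be random vectors in $\mathbb R^d$ with a common density $f$. Let $\Omega\subset\mathbb R^d$ be compact, and suppose that $f$ has a unique maximizer $\theta$ on $\Omega$. Given a kernel $K$, stepsizes $(\gamma_n)$, bandwidths $(h_n)$ and a constant $f_0$, the estimator of Mokkadem, Pelletier and Slaoui [10] is

$$f_n(t)=(1-\gamma_n)f_{n-1}(t)+\gamma_nZ_n(t),\qquad Z_n(t)=h_n^{-d}K\Big(\frac{t-X_n}{h_n}\Big).\tag{1}$$

We write $\theta_n$ for any maximizer of $f_n$ on $\Omega$. Dependence is measured as follows.

**Definition 1.1.** With $\mathcal F_i^k=\sigma(X_j:i\le j\le k)$, the strong mixing coefficients are

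$$\alpha_X(n)=\sup_k\ \sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F_1^k,\ B\in\mathcal F_{k+n}^\infty\big\}.$$

We use them only through a classical inequality (see [5, Theorem A.5]). If $U$ is $\mathcal F_1^k$-measurable and $V$ is $\mathcal F_{k+n}^\infty$-measurable, then

$$|\operatorname{Cov}(U,V)|\le4\alpha_X(n)\|U\|_\infty\|V\|_\infty.\tag{2}$$

For independent data, kernel estimation of the mode goes back to Parzen [12], and semirecursive versions were studied in [11]. For dependent data, Masry [9] treated recursive density estimators, while Liebscher [7] and Hansen [6] obtained uniform rates for nonrecursive ones. The closest work is that of Ben Khadher and Slaoui [1], whose main result consists of almost sure rates for $\sup_\Omega|f_n-f|$ and for $\theta_n-\theta$. The proofs in [1, 6, 7] apply an exponential inequality, itself obtained by coupling (see [13, Chapter 6]), at each point of a grid. They therefore pay the mixing remainder once for every grid point.

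The main result of [1] cannot be proved as printed: under its hypotheses, $\theta_n$ need not even converge to $\theta$. We prove its rates under a corrected link between mixing and bandwidth, after making two tacit regularity assumptions explicit. Counterexamples show that none of these changes can simply be omitted.

The proof has three steps.

1. A stopping argument and (2) control all points of a grid and all time intervals together.
2. A telescoping sum passes from grids to $\Omega$.
3. The recursion (1) turns bounds on time intervals into the rate.

It needs no coupling, no Fuk–Nagaev inequality, no asymptotics for the weights in (1), and no separate treatment of the three bandwidth regimes.

The individual devices are classical. We use Bernstein's alternating blocks, and we stop the Shiryaev–Roberts statistic [14, 15] as in Ville's maximal inequality. Random signs are used to sum covariances in [13, Chapter 1], and the splitting of the covariance series is that of [9]. For chaining under mixing, see [4], where the block length also depends on the level, and the recent work [3]. The third step is Lindley's recursion [8]. The contribution here is their combination, in particular Lemma 5.1.

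Section 2 states the assumptions and results, Section 3 presents the counterexamples, and Section 4 concludes. The proofs are in Section 5.

## 2. Assumptions and main results

**Definition 2.1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(\rho)$ if $n(1-v_{n-1}/v_n)\to\rho$.

Taking logarithms and summing shows that $v_n=n^{\rho+o(1)}$, and that $v_k/v_N$ stays between two positive constants for $N\le k\le2N$.

Let $\Omega'$ be an open set containing $\Omega$. We work with the following assumptions.

**(A1)** $K$ is a bounded Lipschitz probability density, with $\int zK(z)\,dz=0$ and $\int|z|^2K(z)\,dz<\infty$.

**(A2)** (i) $(\gamma_n)\in\mathcal{GS}(-\alpha)$, where $1/2<\alpha\le1$. (ii) $(h_n)\in\mathcal{GS}(-a)$, where $0<a<\alpha/d$. (iii) $\lim n\gamma_n>\min\{2a,(1-ad)/2\}$, the limit being possibly infinite.

**(A3)** $f$ is bounded. On $\Omega'$ it is twice differentiable, with bounded second derivatives.

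**(A4)** For $i\ne j$, the pair $(X_i,X_j)$ has a density $f_{(i,j)}$, and $|f_{(i,j)}(x,y)-f(x)f(y)|$ is bounded on $\Omega'\times\Omega'$, uniformly in $i,j$.

**(A5)** $\alpha_X(n)=O(n^{-\nu})$ for some $\nu\ge3$.

**(B1)** $\nu>d$ and $(\nu+1)(\alpha-ad)>2$.

**(B2)** There is $c>0$ such that $f(\theta)-f(t)\ge c|t-\theta|^2$ for all $t\in\Omega$ close to $\theta$.

**Remark 2.1.** Assumptions (A1)–(A5) are those of [1], except that (A3) and (A4) are printed there with $\Omega$ in place of $\Omega'$. The proof in [1] actually uses (A4) on all of $\mathbb R^{2d}$, in its display (11). Assumption (B2) holds if $\nabla f(\theta)=0$ and the Hessian at $\theta$ is nonsingular and negative definite. It too is tacit in [1], where the proof divides by the second derivative.

We do not need assumptions (A6) and (A7) of [1]. The first says that the maximum is well separated. The second requires $n^{1/\nu}\gamma_n^{1-1/\nu}\to0$ and

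$$\begin{cases}a(d\nu-2)-\alpha(d+2)>6&\text{if }a\ge\alpha/(d+4),\\ a(d-2\nu-6)-\alpha>6&\text{if }a<\alpha/(d+4).\end{cases}\tag{3}$$

Since $ad<\alpha\le1$, the second line of (3) never holds, and the first implies $\nu>d+8$. The first line also gives $ad\nu>6$, so it implies the whole of (B1) when $ad\le3\alpha/4$. Thus (B1) adds a restriction to (3) only for very small bandwidths.

Throughout, we put

$$\kappa=\alpha-ad,\qquad r_n=\sqrt{\gamma_nh_n^{-d}\log n}+h_n^2.$$

**Proposition 2.1.** *Under (A1)–(A5) and (B1), almost surely $\sup_{t\in\Omega}|f_n(t)-f(t)|=O(r_n)$. Explicitly,*

$$\sup_{t\in\Omega}|f_n(t)-f(t)|=\begin{cases}O\big(\sqrt{\gamma_nh_n^{-d}\log n}\big)&\text{if }a>\alpha/(d+4),\\[2pt] O\big(\max\{\sqrt{\gamma_nh_n^{-d}\log n},\,h_n^2\}\big)&\text{if }a=\alpha/(d+4),\\[2pt] O(h_n^2)&\text{if }a<\alpha/(d+4).\end{cases}$$

**Proposition 2.2.** *Under (A1)–(A5) and (B1), $\theta_n\to\theta$ almost surely. If (B2) also holds, then $|\theta_n-\theta|=O(\sqrt{r_n})$ almost surely.*

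In the first two regimes these are the rates stated in [1]. In the third they are better by a power of $\log n$.

## 3. Counterexamples

### 3.1. The construction

Fix $d\ge1$, $1/2<\alpha\le1$, $\alpha/(d+4)\le a<\alpha/d$, $\nu\ge3$ and $A\ge1$. Let $f$ and $K$ be the standard Gaussian density, let $\mu$ be the law with density $f$, and take

$$\Omega=[-2,2]^d,\qquad\Gamma=[1,2]^d,\qquad\gamma_n=n^{-\alpha},\qquad h_n=n^{-a}(\log(n+1))^{-2}.$$

For each large power of two $N$, let $q$ be the largest power of two such that

$$q\le\min\{N^{1/(\nu+1)},\ Ah_N^d/\gamma_N\},$$

and put $p=q/N$. Partition $\mathbb R^d$ into *cells*: the set $\Gamma^c$, and congruent cubes filling $\Gamma$ whose side lies in $[h_N/2,h_N]$.

Cut the integers of $(N,2N]$ into blocks of length $q$. All blocks are independent.

- With probability $1-p$, the observations in a block are i.i.d. with law $\mu$.
- With probability $p$, the block *collapses*. A cell $E$ is drawn with probability $\mu(E)$, and the observations are i.i.d. with law $\mu(\cdot\mid E)$.

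The finitely many initial observations are i.i.d. with law $\mu$, independently of the rest.

### 3.2. Results

**Proposition 3.1.** *This sequence satisfies (A1)–(A5) with $\Omega'=\mathbb R^d$, and (B2).*

(i) *If $(\nu+1)\kappa\le2$, then almost surely $\limsup_n r_n^{-1}\sup_\Omega|f_n-f|=\infty$.*

(ii) *If $(\nu+1)\kappa\le1$ and $A$ is large enough, then almost surely $\theta_n$ does not converge to $\theta=0$.*

Take $d=\alpha=1$, $a=19/20$ and $\nu=12$. The first line of (3) reads $6.5>6$, and all the other hypotheses of [1] hold. Since $(\nu+1)\kappa=13/20$, both Propositions 2.1 and 2.2 of [1] fail. One faulty step is the bound on $h_n^{(d\nu-2)/2}$ near the end of the proof of Lemma 5.4 there. It would require $a(d\nu-2)\ge\alpha(\nu+2)+4$, which is incompatible with $ad<\alpha$.

**Remark 3.1.** The other changes are also needed. In the following examples $d=1$, $\gamma_n=1/n$, $h_n=n^{-1/2}$, $K(z)=(1-|z|)_+$ and $\nu=22$. Thus (3) and (B1) hold, and $r_n\asymp n^{-1/4}\sqrt{\log n}$.

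(a) *Smoothness only within $\Omega$.* For i.i.d. data with $f(t)=2t$ on $\Omega=[0,1]$, we have $f_n(1)\to1$ in probability, whereas $f(1)=2$.

(b) *Assumption (A4) only on $\Omega\times\Omega$.* Take $f$ Gaussian and $\Omega=[-1,0]$. Modify the construction so that $q\asymp N^{1/44}$, every block collapses, and the cells are $(0,h_N]$ and its complement. The pair densities are bounded on $\Omega\times\Omega$. Up to total variation $O(h_N)=O(q^{-22})$, a block consists of independent variables, so (A5) holds as in the proof of Proposition 3.1.

Each of the $N/q$ blocks adds to $f_{2N}(0)$ an independent term of size $O(q/(Nh_N))$ and variance at least $cq^2/(N^2h_N)$. By Lindeberg's theorem their sum is asymptotically normal, with standard deviation at least $c\sqrt{q/(Nh_N)}\gg r_N$. The sum is independent of the earlier data, so the rate $r_n$ fails.

(c) *A flat peak.* Take i.i.d. data and a smooth $f$ equal to $f(0)-e^{-1/t^2}$ near $0$. Let $\Omega=\{0\}\cup\{t_k:k\ge k_0\}$, where $t_k=2^{-k!}$. Along $n=t_k^{-9}$, Lindeberg's theorem shows that $n^{1/4}(f_n(t_k)-f_n(0))$ has a nondegenerate centred normal limit. As $f_n$ is $n$-Lipschitz, $|f_n(t_j)-f_n(0)|\le nt_{k+1}=o(n^{-1/4})$ for all $j>k$. Hence $\mathbb P(\theta_n\ge n^{-1/9})\ge1/2-o(1)$ along this subsequence, and the rate $\sqrt{r_n}$ fails.

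## 4. Conclusion

Assume (A1)–(A5), and consider any exponents allowed by (3). The rate claimed in [1] for the density is guaranteed exactly when $(\nu+1)(\alpha-ad)>2$. Under that inequality and (B2), the rate claimed for the mode holds as well. Strong consistency of the mode is guaranteed exactly when $(\nu+1)(\alpha-ad)>1$, by Remark 5.1 and Proposition 3.1(ii).

We do not decide whether the rate for the mode survives when $1<(\nu+1)(\alpha-ad)\le2$. Nor do we claim that the condition $\nu>d$, which is automatic in [1], is necessary.

## 5. Proofs

An *interval* is a finite set of consecutive integers. The letters $C,c$ denote positive nonrandom constants that may change from line to line. They never depend on $N$, on a time index or interval, or on a point, cube or level.

We begin with a maximal inequality. Its mixing term involves the overlap $D$ of the family, rather than its size $|T|$.

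**Lemma 5.1.** *Let $I$ be an interval of $N$ positive integers and $T$ a finite set. For $k\in I$ and $t\in T$, let $Y_{k,t}$ be a measurable function of $X_k$. Suppose that, for all $k$, all $t$ and all intervals $J\subset I$,*

$$0\le Y_{k,t}\le1,\qquad\sum_{t\in T}Y_{k,t}\le D,\qquad\operatorname{Var}\Big(\sum_{k\in J}Y_{k,t}\Big)\le v|J|.$$

*Let $q\ge1$ be an integer and $u\ge1$. Outside an event of probability at most*

$$2N|T|e^{-u}+88\,DN\alpha_X(q)/q,$$

*we have, simultaneously for all $t\in T$ and all intervals $J\subset I$,*

$$\Big|\sum_{k\in J}(Y_{k,t}-\mathbb EY_{k,t})\Big|\le4qu+\frac{v|J|}{q}.$$

*Proof.* We may assume $|T|e^{-u}\le1$. Cut $I$ into $\lfloor N/q\rfloor$ consecutive blocks of length $q$ and a shorter remainder. Fix a sign and a parity, and let $B_1,\dots,B_m$ be the blocks of that parity. Put

$$\xi_{j,t}=\pm\frac1q\sum_{k\in B_j}Y_{k,t},\qquad L_{j,t}=\frac{e^{\xi_{j,t}}}{\mathbb Ee^{\xi_{j,t}}},\qquad R_{j,t}=e^{-u}\sum_{i=1}^jL_{i,t}\cdots L_{j,t}.$$

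Thus $R_{0,t}=0$ and $R_{j,t}=(R_{j-1,t}+e^{-u})L_{j,t}$. Let $\tau$ be the first $j$ with $\sum_tR_{j,t}>1$, or $\infty$ if there is none. Define

$$U_{j,t}=(R_{j-1,t}+e^{-u})\mathbf 1_{\{\tau\ge j\}},\qquad V_{j,t}=\frac{e^{\xi_{j,t}}-1}{\mathbb Ee^{\xi_{j,t}}}.$$

The $U_{j,t}$ depend only on the blocks $B_1,\dots,B_{j-1}$, and $\sum_tU_{j,t}\le2$. Since $|\xi_{j,t}|\le1$, we have $\sum_t|V_{j,t}|\le2e\sum_t|\xi_{j,t}|\le2eD$.

Now $\mathbb EL_{j,t}=1$, and $L_{j,t}-V_{j,t}$ is a constant. Average over all choices of signs $\sigma\in\{\pm1\}^T$ and apply (2) for each choice. This gives

$$\sum_t\mathbb E[U_{j,t}(L_{j,t}-1)]=2^{-|T|}\sum_\sigma\operatorname{Cov}\Big(\sum_t\sigma_tU_{j,t},\sum_t\sigma_tV_{j,t}\Big)\le44D\alpha_X(q).$$

On $\{\tau\ge j\}$ we have $R_{j,t}-R_{j-1,t}=e^{-u}+U_{j,t}(L_{j,t}-1)$. Summing these increments,

$$\mathbb P(\tau\le m)\le\mathbb E\sum_tR_{\tau\wedge m,t}\le m\big(|T|e^{-u}+44D\alpha_X(q)\big).$$

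Adding over both signs and both parities gives the stated probability.

If $\tau>m$, then $L_{i,t}\cdots L_{j,t}\le e^u$ for all $i\le j$ and all $t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\log\mathbb Ee^{\xi_{j,t}}\le\mathbb E\xi_{j,t}+v/q$. Hence

$$q\sum_{s=i}^j(\xi_{s,t}-\mathbb E\xi_{s,t})\le qu+(j-i+1)v.$$

An interval $J$ consists of at most $|J|/q$ consecutive blocks and at most $2q$ further indices. Adding the two parities bounds its centred sum, with either sign, by $2qu+v|J|/q+2q$. ∎

**Proof of Proposition 2.1.** The classes $\mathcal{GS}$ are stable under products, powers and sums. Therefore $(r_n)\in\mathcal{GS}(-\rho)$, where $\rho=\min\{2a,\kappa/2\}$. By (A2)(iii), $\lim n\gamma_n>\rho$, so for large $n$

$$\gamma_n\ge\frac cn,\qquad 0\le\lambda_n:=(1-\gamma_n)\frac{r_{n-1}}{r_n}\le1-c\gamma_n.\tag{4}$$

The random part of the error is handled by the next lemma.

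**Lemma 5.2.** *Assume (A1)–(A5) and (B1). Almost surely, for all large powers of two $N$, all intervals $J\subset(N,2N]$ and all $t\in\Omega$,*

$$\Big|\sum_{k\in J}\frac{\gamma_k}{r_k}\big(Z_k(t)-\mathbb EZ_k(t)\big)\Big|\le C(1+\gamma_N|J|).$$

*Proof of Lemma 5.2.* Write $h=h_N$ and $\gamma=\gamma_N$, and put

$$b=\frac{\gamma}{r_Nh^d},\qquad q=\frac1{b\log N}.$$

The inequality $r_N^2\ge\gamma h^{-d}\log N$ gives

$$bh^d/q\le\gamma,\qquad q\ge N^{\kappa/2+o(1)}.\tag{5}$$

*Telescoping.* For $l\ge0$, let $T_l$ be the set of cubes $2^{-l}h(z+[0,1)^d)$, $z\in\mathbb Z^d$, that meet $\Omega$. Since $ad<1$, for large $N$ we have $|T_l|\le C2^{ld}h^{-d}\le N^{l+1}$.

For $k\in(N,2N]$ and $Q\in T_l$, put

$$M_{k,Q}=\inf_{t\in Q}K\Big(\frac{t-X_k}{h_k}\Big),\qquad\Delta_{k,Q}=M_{k,Q}-M_{k,Q'}.$$

Here $Q'\in T_{l-1}$ is the cube containing $Q$, and $M_{k,Q'}=0$ if $l=0$. By (A1), $0\le\Delta_{k,Q}\le C2^{-l}$. So, for a large enough constant $C_0$, the variables

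$$Y_{k,Q}=\frac{2^l}{C_0b}\,\frac{\gamma_k}{r_kh_k^d}\,\Delta_{k,Q}$$

lie in $[0,1]$. If $Q_l(t)\in T_l$ is the cube containing $t\in\Omega$, then

$$\frac{\gamma_k}{r_k}Z_k(t)=C_0b\sum_{l\ge0}2^{-l}Y_{k,Q_l(t)}.\tag{6}$$

Moreover,

$$Y_{k,Q}\le C2^lK\Big(\frac{t-X_k}{h_k}\Big)\qquad\text{for every }t\in Q.\tag{7}$$

Average (7) over $t\in Q$, sum over $Q$, and use $\int K=1$. This gives

$$\sum_{Q\in T_l}Y_{k,Q}\le C2^{l(d+1)}.$$

*Variance.* Fix $Q\in T_l$, put $p=2^lh^d$, and use (7) with a point $t\in Q\cap\Omega$. As $f$ is bounded, $\operatorname{Var}Y_{k,Q}\le\mathbb EY_{k,Q}\le Cp$. Since $\Omega$ is at positive distance from the complement of $\Omega'$, the second moment of $K$ gives $\mathbb E[Y_{k,Q};X_k\notin\Omega']\le Cph^2$. Together with (A4), (A5) and (2), this yields

$$|\operatorname{Cov}(Y_{i,Q},Y_{j,Q})|\le C\min\{p^2+ph^2,\ |i-j|^{-\nu}\}\qquad(i\ne j).$$

The sum of these bounds over $j$ is at most $Cp$. This is clear if $p\ge1$. If $p<1$, put $\eta=\min\{1,2/d\}$, so that $p^2+ph^2\le2p^{1+\eta}$. Splitting the sum at $|i-j|=p^{-\eta}$ bounds it by $C(p+p^{\eta(\nu-1)})$. Finally $\eta(\nu-1)\ge1$, because $\nu\ge3$ and $\nu>d$.

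*Summation over the levels.* Since $\nu>d$, we may fix $\beta<1$ with $\beta(\nu+1)>d+1$. Apply Lemma 5.1 at each level $l$, with

$$D=C2^{l(d+1)},\qquad v=C2^lh^d,\qquad q_l=\lceil2^{\beta l}q\rceil,\qquad u_l=3(l+1)\log N.$$

The exceptional probabilities add up to at most

$$\sum_{l\ge0}\Big(2N^{-1-2l}+CNq^{-\nu-1}2^{l(d+1-\beta(\nu+1))}\Big)\le\frac CN+CNq^{-\nu-1}.$$

By (5) and (B1), this is summable over the powers of two. By the Borel–Cantelli lemma, almost surely no exceptional event occurs for large $N$. Then (6) and (5) bound the sum in the statement by

$$Cb\sum_{l\ge0}2^{-l}\Big(q_lu_l+\frac{2^lh^d|J|}{q_l}\Big)\le C\sum_{l\ge0}\Big((l+1)2^{-(1-\beta)l}+2^{-\beta l}\gamma|J|\Big)\le C(1+\gamma|J|).\qquad∎$$

We return to Proposition 2.1. For $t\in\Omega$ and every $z\in\mathbb R^d$,

$$|f(t+z)-f(t)-\nabla f(t)\cdot z|\le C|z|^2.$$

This follows from Taylor's formula for small $z$, and otherwise from the boundedness of $f$ and of $\nabla f|_\Omega$. By (A1), therefore, $|\mathbb EZ_k(t)-f(t)|\le Ch_k^2\le Cr_k$.

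Fix an outcome for which Lemma 5.2 holds, and a power of two $n_0$ beyond which both that lemma and (4) apply. Fix $t\in\Omega$ and a sign, and put

$$e_n=\pm\frac{f_n(t)-f(t)}{r_n},\qquad y_n=\pm\gamma_n\frac{Z_n(t)-f(t)}{r_n}.$$

Then (1) reads $e_n=\lambda_ne_{n-1}+y_n$.

Cut any interval $J\subset(n_0,\infty)$ at the powers of two. All but at most two pieces are complete ranges $(N,2N]$, and each of these has $\sum\gamma_k\ge c$ by (4). Lemma 5.2 and the bias bound thus give a constant $C_1$ such that

$$\sum_{k\in J}(y_k-C_1\gamma_k)\le C_1.\tag{8}$$

Let $H=C_1/c$, with $c$ as in (4), and let $w_n=(e_n-H)_+$. For $n>n_0$,

$$e_n-H=\lambda_n(e_{n-1}-H)-(1-\lambda_n)H+y_n\le w_{n-1}+y_n-C_1\gamma_n.$$

If $w_n>0$, sum this inequality back to the last index $m\ge n_0$ with $w_m=0$, or back to $n_0$ if there is none. By (8), $w_n\le w_{n_0}+C_1$. Since $f_{n_0}$ and $f$ are bounded, this bounds $e_n$ uniformly in $n$, $t$ and the sign. ∎

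**Proof of Proposition 2.2.** Since $f_n(\theta_n)\ge f_n(\theta)$,

$$0\le f(\theta)-f(\theta_n)\le2\sup_\Omega|f_n-f|=O(r_n)\quad\text{almost surely}.$$

The function $f$ is continuous on the compact set $\Omega$ and has a unique maximizer there, so $\theta_n\to\theta$. Under (B2) it follows that $c|\theta_n-\theta|^2=O(r_n)$. ∎

**Remark 5.1.** Suppose that (B1) is weakened to $\nu>d$ and $(\nu+1)\kappa>1$. Replace $r_n$ by $n^{-\varepsilon}$, where $0<\varepsilon<\min\{\rho,\ \kappa-1/(\nu+1)\}$. The new sequence eventually dominates the old one and satisfies (4). Now $q=N^{\kappa-\varepsilon+o(1)}$, so $Nq^{-\nu-1}$ is still summable over the powers of two. The same proofs give $\sup_\Omega|f_n-f|\to0$ and $\theta_n\to\theta$ almost surely.

**Proof of Proposition 3.1.** Write $h=h_N$ and $\gamma=\gamma_N$. The choice of $q$ gives $p\le q^{-\nu}$ and $p\le Ah^d$.

*The assumptions.* Every $X_k$ has density $f$. Every cell has mass at least $ch^d$, so two observations in one block have a joint density at most $(1+A/c)f(x)f(y)$. This proves (A4).

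The fields $\mathcal F_1^k$ and $\mathcal F_{k+m}^\infty$ are independent unless one block contains both $k$ and $k+m$. In that case $q>m$. Replacing this block by an i.i.d. one makes the two fields independent, and changes the probability of any event by at most $p$. Hence $\alpha_X(m)\le3m^{-\nu}$. The remaining assumptions are immediate.

*The effect of a collapse.* With probability at least $1-e^{-\mu(\Gamma)}$, some block of $(N,2N]$ collapses into a cube of $\Gamma$. These events are independent, so almost surely infinitely many of them occur.

Let $(m,n]$ be such a block, with $N$ large, and let $t$ be a point of its cube. Throughout the block $h/4\le h_k\le h$, so $Z_k(t)\ge c_0h^{-d}$, where $c_0>0$ depends only on $d$. By (1),

$$f_n(t)\ge(1-w)f_m(t)+wc_0h^{-d},\qquad w=1-\prod_{k=m+1}^n(1-\gamma_k).\tag{9}$$

Since $\gamma_k\ge\gamma/2$ and $q\gamma\to0$, we have $w\ge q\gamma/4$. Consequently

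$$wh^{-d}\ge\tfrac18\min\big\{N^{1/(\nu+1)-\kappa}(\log N)^{2d},\ A\big\}.\tag{10}$$

(i) Suppose that $\sup_\Omega|f_k-f|=O(r_k)$ at such an outcome. Then $f_m(t)$ is bounded and $f_n(t)-f_m(t)=O(r_N)$, so (9) gives $wh^{-d}=O(r_N)$. But $a\ge\alpha/(d+4)$ implies $r_N=O(N^{-\kappa/2}(\log N)^{d+1/2})$. This contradicts (10), because $1/(\nu+1)\ge\kappa/2$.

(ii) Since $\gamma_1=1$, each $f_n$ is a convex combination of $Z_1,\dots,Z_n$, and is nonnegative. By (9) and (10), $\sup_\Gamma f_n\ge c_0A/8$ infinitely often.

We may realize the construction with two i.i.d. sequences $(X_k')$ and $(X_k'')$, of laws $\mu$ and $\mu(\cdot\mid\Gamma^c)$, so that each $X_k$ equals $X_k'$, equals $X_k''$, or lies in $\Gamma$. Let $f_n'$ and $f_n''$ be the estimators built from these sequences. On $\Lambda=[-1/2,1/2]^d$,

$$f_n\le f_n'+f_n''+\sup_{s>0}s^{-d}e^{-1/(8s^2)}.$$

Proposition 2.1 applies on $\Lambda$ to both i.i.d. sequences, with $\nu$ as large as we wish. Therefore $\limsup_n\sup_\Lambda f_n$ is almost surely at most a constant independent of $A$. For large $A$, it follows that $\theta_n\notin\Lambda$ infinitely often. ∎
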